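# Greedy Choice Is Enough: A Short Proof of the Sharp Pass@k Diameter

Claude

*Autonomous unpublished manuscript*

## Abstract

Two task populations can have the same distribution of success counts at $b$ attempts and still differ in pass@k. Dewasurendra (2026) showed that the largest such difference is attained and equals twice the error of best degree-$b$ uniform approximation to $x^k$. Existing proofs obtain the extremal populations from the Hahn–Banach and Riesz theorems, from a separating hyperplane, or from Chebyshev's alternation theorem. We give a proof that uses none of these. It builds the two populations one task at a time, choosing the maximum and minimum points of a running polynomial. Expanding a square shows that the accumulated error after $n$ steps is $O(\sqrt n)$, and a convergent subsequence finishes the argument. We also give a short proof of the binomial-tail bounds behind the $k\asymp b^2$ transition, raising the lower constant from $1/(2e)$ to $1/2$.

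## 1 Introduction

Language models are often evaluated with a few attempts per task and then judged by what they would achieve with many more. If the one-attempt success probability $P$ has law $F$ across tasks, the quantity being forecast is

$$\theta_k(F)=\mathbb E_F[1-(1-P)^k].$$

Success counts from $b$ attempts reveal only $b$ moments of $F$, so some uncertainty about $\theta_k$ can survive any number of tasks. Dewasurendra (2026, Theorem 1) determined its worst-case size:

$$D_{b,k}=2E_{b,k},\qquad E_{b,k}=\inf_{q\in\mathcal P_b}\|x^k-q(x)\|_{\infty,[0,1]}.$$

Here $\mathcal P_b$ is the space of real polynomials of degree at most $b$. The theorem also asserts that two populations with a common count law attain this gap.

We ask how little is needed to prove it. The upper bound takes one line. All the difficulty lies in producing the two populations, and earlier proofs assign that step to a general theorem of duality or best approximation. We instead write down the desired difference between the populations and add tasks greedily to approach it. The definition of $E_{b,k}$ is exactly the inequality that the greedy step needs. The recursion is known as herding (Welling, 2009), and the estimate used to analyze it goes back to Blackwell (1956).

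This note makes two contributions:

- We prove the diameter formula and its attainment for every $b$ and $k$. The argument uses no best approximant, signed measure, interpolation formula, or separation theorem. Its one outside input is the compactness of the set of laws on $[0,1]$, and Appendix A.2 removes even that.
- We prove two-sided binomial-tail bounds on $D_{b,k}$ without citing the approximation theorem of Newman and Rivlin (1976). The lower bound improves on theirs by a factor of $e$.

The diameter formula and the recursion are both known. What we add is the observation that one proves the other in a few lines.

## 2 Model and Identification

**Observation model.** Fix integers $b\ge0$ and $k\ge1$. A task has success probability $P\sim F$ on $[0,1]$ and yields a count $S\mid P\sim\mathrm{Binomial}(b,P)$. Write

$$B_s(p)=\binom bs p^s(1-p)^{b-s},\qquad h(p)=1-(1-p)^k.$$

The count law and the target are

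$$\pi_s(F)=\int B_s\,dF\quad(s=0,\dots,b),\qquad \theta_k(F)=\int h\,dF.$$

Since $B_s$ vanishes at zero to order exactly $s$, the polynomials $B_0,\dots,B_b$ form a basis of $\mathcal P_b$. Thus $\pi(F)=\pi(G)$ if and only if $F$ and $G$ give the same integral to every $q\in\mathcal P_b$. Equivalently, they share the moment vector $\mu=(\mu_0,\dots,\mu_b)$.

**Compactness.** We use Helly's selection theorem in the following form (Billingsley, 1995, Section 25). Every sequence of probability laws on $[0,1]$ has a subsequence $F_{n_j}$ and a limiting probability law $F$ on $[0,1]$ such that $\int g\,dF_{n_j}\to\int g\,dF$ for all continuous $g$.

### 2.1 Exact worst-case width

For a feasible moment vector $\mu$, let $L_k(\mu)$ and $U_k(\mu)$ be the infimum and supremum of $\theta_k(F)$ over laws with those moments. The worst-case diameter of the identified set is

$$D_{b,k}=\sup_\mu\{U_k(\mu)-L_k(\mu)\}=\sup\{\theta_k(F)-\theta_k(G):\pi(F)=\pi(G)\}.$$

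**Theorem 1** (Sharp diameter; Dewasurendra, 2026)**.** *For all $b\ge0$ and $k\ge1$, we have $D_{b,k}=2E_{b,k}$. Some pair of probability laws $F,G$ on $[0,1]$ satisfies*

$$\pi(F)=\pi(G),\qquad \theta_k(F)-\theta_k(G)=2E_{b,k}.$$

*Proof.* Put $E=E_{b,k}$. The substitution $x=1-p$ shows that $E$ is the uniform distance from $h$ to $\mathcal P_b$. The oscillation $\operatorname{osc}g=\max g-\min g$ is twice the distance from $g$ to the constants. Since $\mathcal P_b$ contains the constants,

$$\inf_{q\in\mathcal P_b}\operatorname{osc}(h+q)=2E.\tag{1}$$

If $\pi(F)=\pi(G)$, then $\theta_k(F)-\theta_k(G)=\int(h+q)\,dF-\int(h+q)\,dG\le\operatorname{osc}(h+q)$ for every $q\in\mathcal P_b$. Hence $D_{b,k}\le2E$.

It remains to find laws with $\int v\,dF-\int v\,dG=z$, where

$$v(p)=(B_0(p),\dots,B_b(p),h(p)),\qquad z=(0,\dots,0,2E).$$

Start from $r_0=0\in\mathbb R^{b+2}$. Given $r_{n-1}$, let $p_n$ maximize and $p_n'$ minimize the polynomial $r_{n-1}\cdot v(p)$ on $[0,1]$, and set

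$$u_n=z-v(p_n)+v(p_n'),\qquad r_n=r_{n-1}+u_n.\tag{2}$$

This polynomial has the form $ch+q$, where $q\in\mathcal P_b$ and $c$ is the last coordinate of $r_{n-1}$. Therefore

$$r_{n-1}\cdot u_n=2cE-\operatorname{osc}(ch+q)\le0.\tag{3}$$

The inequality is trivial if $c\le0$, and follows from (1) on dividing by $c$ if $c>0$. Expanding the square gives $|r_n|^2\le|r_{n-1}|^2+|u_n|^2$. The steps $u_n$ are uniformly bounded, so $|r_n|=O(\sqrt n)$.

Let $F_n$ and $G_n$ be the empirical laws of $p_1,\dots,p_n$ and $p_1',\dots,p_n'$. Summing (2) gives

$$\int v\,dF_n-\int v\,dG_n=z-\frac{r_n}{n}\longrightarrow z.$$

Pass to a subsequence along which both $F_n$ and $G_n$ converge. Since $v$ is continuous, their limits are the required laws. □

**What the recursion does.** The vector $r_n$ records how far two lists of $n$ tasks are from the desired total difference $nz$. By (3), each new pair of tasks moves this error perpendicular to itself or back against itself. The error can then grow only like $\sqrt n$, while the lists grow like $n$. The same proof works for any continuous target $h$, with $E$ its distance to $\mathcal P_b$.

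**Envelope endpoints.** Dewasurendra (2026) also expresses the endpoints through polynomial envelopes. For a law $F$ with moments $\mu$, these are

$$\widetilde L=\sup_{q\in\mathcal P_b,\ q\le h}\int q\,dF,\qquad \widetilde U=\inf_{q\in\mathcal P_b,\ q\ge h}\int q\,dF.$$

Theorem 1 covers this formulation without an appeal to strong duality. Integrating the envelope inequalities gives $\widetilde L\le L_k(\mu)\le U_k(\mu)\le\widetilde U$. For each $q\in\mathcal P_b$, the polynomials $\min(h+q)-q$ and $\max(h+q)-q$ are lower and upper envelopes of $h$. Thus $\widetilde U-\widetilde L\le2E_{b,k}$ by (1), and the pair in Theorem 1 forces equality at its moments.

### 2.2 Explicit bounds

**Corollary 1** (Binomial-tail bounds)**.** *Let $H\sim\mathrm{Binomial}(2k,1/2)$ and $T_{b,k}=\Pr(|H-k|>b)$. Then*

$$\tfrac12\,T_{b,k}\le D_{b,k}\le2\,T_{b,k}.$$

*As $k\to\infty$, the diameter tends to zero if and only if $b^2/k\to\infty$.*

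Under $x=\cos^2(t/2)$, the cosine coefficients of $x^k$ are the probabilities $\Pr(|H-k|=j)$. Discarding frequencies above $b$ gives the upper bound. For the lower bound, we integrate against one explicit test function and use the log-concavity of binomial coefficients. Appendix A.1 has the complete calculation.

## 3 Related Work and Limitations

**Earlier proofs of the diameter.** The link between moment matching and best approximation is a standard source of minimax lower bounds (Lepski et al., 1999; Cai and Low, 2011; Wu and Yang, 2016). For pass@k, Dewasurendra (2026) argues through the quotient space $C[0,1]/\mathcal P_b$. Zhang et al. (2026, Theorem 1) treat every continuous target by placing Lagrange weights on the alternation points of a best approximant. A third classical route uses convex hulls and separation in finite dimensions, as in Rivlin and Shapiro (1961). That route is geometrically the closest to ours, since the square expansion after (3) does the job of the separating hyperplane. Table 1 compares the four arguments.

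*Table 1: How each proof produces the attaining pair.*

| Route | Main step | Supporting steps |
|---|---|---|
| Functional analysis | Hahn–Banach theorem | Quotient norm, Riesz representation, Jordan decomposition, normalization |
| Alternation | Chebyshev's alternation theorem | Existence of a best approximant, Lagrange weights and their signs, normalization |
| Convex geometry | Separating hyperplane theorem | Compactness of a convex hull |
| This note | Expanding a square | A convergent subsequence |

**Greedy averaging.** Recursion (2) is the herding update of Welling (2009), applied to the features $v(p)-v(p')$. Bach et al. (2012) identify herding with a conditional gradient method. The square expansion is the one used in Blackwell's (1956) approachability theorem and Novikoff's (1962) perceptron bound. Iterative learning rules are also known to prove minimax theorems (Freund and Schapire, 1999). Herding normally starts from a target already known to be a mean vector. Here that is the statement to be proved, and (1) takes its place. We know of no earlier proof of the diameter formula in this form.

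**Approximation of monomials.** Newman and Rivlin (1976) proved bounds that read $T_{b,k}/(4e)\le E_{b,k}\le T_{b,k}$ in our notation. The upper bound and the square-root scale are due to them, and Saibaba (2021) gives an account of the truncation argument that we repeat. Our lower bound tests against the real part of a square. That device comes from the easy direction of Nehari's (1957) theorem on Hankel forms.

**Limitations.** A reader who takes the alternation theorem for granted can prove Theorem 1 in comparable space. Our saving is that no such theorem has to be proved first. Alternation also yields an attaining pair on at most $b+2$ points in total. That refinement is not part of Theorem 1, and our argument does not give it. The recursion takes $E_{b,k}$ as an input, so it is not a method for computing that number. We do not claim that the constant $1/2$ in Corollary 1 is optimal.

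## 4 Conclusion

Adding a polynomial of degree at most $b$ cannot reduce the oscillation of the pass@k function below $2E_{b,k}$. This fact alone lets a greedy rule build two task lists whose count laws merge while their pass@k gap tends to $2E_{b,k}$. A short cosine calculation then places the extrapolation horizon at $k\asymp b^2$.

## A Identification Proofs

### A.1 Binomial-tail bounds

*Proof of Corollary 1.* Write $E=E_{b,k}$ and $T=T_{b,k}$. By Theorem 1, it suffices for the displayed bounds to show that $T/4\le E\le T$. Both quantities vanish when $k\le b$, so assume $k>b$.

Set $x=\cos^2(t/2)$ and $a_j=\Pr(|H-k|=j)$. The binomial theorem gives

$$x^k=4^{-k}\sum_{m=0}^{2k}\binom{2k}{m}e^{i(m-k)t}=\sum_{j=0}^k a_j\cos jt.\tag{4}$$

Each $\cos jt$ is a polynomial of degree exactly $j$ in $\cos t=2x-1$. Hence $\mathcal P_b$ corresponds to the span of $1,\cos t,\dots,\cos bt$. Truncating (4) yields $E\le\sum_{j>b}a_j=T$.

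For the lower bound, let $J$ consist of those integers $b+1,b+3,\dots$ that are at most $k$, and put $A=\sum_{j\in J}a_j>0$. For $1\le j<k$, the ratio

$$\frac{a_{j+1}}{a_j}=\frac{k-j}{k+j+1}$$

is less than one and decreases in $j$. Thus $a_1,\dots,a_k$ is decreasing and log-concave. These two properties give, respectively,

$$A\ge T/2,\qquad a_{(j+l)/2}\ge\sqrt{a_ja_l}\quad(j,l\in J).\tag{5}$$

Define

$$g(t)=\sum_{j\in J}\sqrt{a_j}\,e^{ijt/2},\qquad w(t)=\operatorname{Re}\big(g(t)^2\big)=\sum_{j,l\in J}\sqrt{a_ja_l}\,\cos\frac{(j+l)t}{2},$$

and let $\langle\cdot\rangle$ denote the average over $t\in[0,2\pi]$. The elements of $J$ have the same parity, so orthogonality gives $\langle|w|\rangle\le\langle|g|^2\rangle=A$. Every frequency of $w$ is an integer larger than $b$, so $\langle q(x)w\rangle=0$ for all $q\in\mathcal P_b$. By (4) and (5),

$$A\,\|x^k-q\|_\infty\ge\big\langle(x^k-q(x))\,w\big\rangle=\frac12\sum_{j,l\in J}\sqrt{a_ja_l}\;a_{(j+l)/2}\ge\frac{A^2}{2}.$$

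Therefore $E\ge A/2\ge T/4$.

Finally, $H$ has variance $k/2$. Suppose that $k\to\infty$ and $b/\sqrt k\to\gamma\in[0,\infty]$. The central limit theorem gives $T\to\Pr(|Z|>\sqrt2\,\gamma)$ for a standard normal $Z$, and this limit is zero exactly when $\gamma=\infty$. Applying this along subsequences proves the last assertion. □

### A.2 Attainment without weak convergence

Helly's theorem can be replaced in the last step of Theorem 1 by Carathéodory's classical reduction, which we spell out. Let $u(p,p')=z-v(p)+v(p')$, and let $K\subset\mathbb R^{b+2}$ be the set of convex combinations of $b+3$ values of $u$. It is a continuous image of a simplex times a cube, so it is compact.

Every finite convex combination $\sum_i t_iy_i$ of values of $u$ lies in $K$. To see this, discard zero weights and suppose that more than $b+3$ terms remain. The vectors $(y_i,1)\in\mathbb R^{b+3}$ then satisfy a nontrivial relation $\sum_i\lambda_i(y_i,1)=0$. Some $\lambda_i$ is positive because $\sum_i\lambda_i=0$. Replace each $t_i$ by $t_i-\tau\lambda_i$, where $\tau=\min_{\lambda_i>0}t_i/\lambda_i$. This gives a convex combination with the same value and fewer terms, and the step can be repeated.

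In particular, $r_n/n=(u_1+\dots+u_n)/n$ lies in $K$. Since $r_n/n\to0$, we have $0\in K$, say $0=\sum_i t_i\,u(\xi_i,\xi_i')$. The finitely supported laws $F=\sum_i t_i\delta_{\xi_i}$ and $G=\sum_i t_i\delta_{\xi_i'}$ then satisfy $\int v\,dF-\int v\,dG=z$. □
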